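# DECIDING FINITE CONVERGENCE OF SELF-ADAPTIVE ALGORITHMS FOR SPLIT COMMON FIXED POINT PROBLEMS WITH MULTIPLE OUTPUT SETS

Claude

*Autonomous unpublished manuscript*

*We ask when two self-adaptive algorithms of Sun, Jin and Yin for ϱ-demicontractive operators stop after finitely many iterations from every starting point. With parameters below $(1-\varrho)/2$, they stop on a consistent problem only if they start at a solution. For each constant parameter in $[(1-\varrho)/2,1-\varrho)$, the question is $\Pi^1_1$-complete for a class of problems consisting of four homogeneous rational linear equations in a fixed dimension. If the transfer operators in these equations are required to be orthogonal projections, the step size is constant, and all runs stop only if their lengths are uniformly bounded. The question is then semidecidable, but it remains undecidable for three equations in variable dimension.*

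**Keywords:** split common fixed point, multiple output sets, self-adaptive algorithm, finite convergence, undecidability.

**MSC2020:** 47H09, 47J25, 03D35.

## 1. Introduction

Let $H,H_1,\dots,H_M$ be real Hilbert spaces and let $A_k:H\to H_k$ be bounded linear operators. Let $T_i:H\to H$ ($i\le N$) and $S_j^k:H_k\to H_k$ ($j\le L_k$) be given. The split common fixed point problem with multiple output sets asks for a point of
$$\Omega=\{u:\ T_iu=u\ \text{ and }\ S_j^kA_ku=A_ku\ \text{ for all } i,j,k\}. \tag{1}$$
It was studied by Reich et al. [11] and extends problems of Censor and Elfving [4] and of Censor and Segal [5].

Sun, Jin and Yin [13] treated ϱ-demicontractive operators. Their first two algorithms select a largest residual, take a self-adaptive step with a parameter $\theta_n\in(0,1-\varrho)$, and stop on reaching a solution. Both convergence theorems assume that the algorithm does not stop. This suggests the following question.

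*On which problems do these algorithms stop, whatever the starting point?*

For the relaxation method for linear inequalities, geometric conditions for finite convergence go back to Motzkin and Schoenberg [10] and Goffin [6]. For cyclic projections onto subspaces of $\mathbb R^d$, the question is a nilpotency test. The closest result we know for a largest-residual rule is due to Borodin and Kopecká [3, Theorem 5]: the order of remotest projections onto three planes in $\mathbb R^4$ need not become periodic.

General piecewise affine maps can simulate Turing machines [8, 9]. Whether all their orbits reach zero is undecidable [2], and over the integers this problem is $\Pi^0_2$-complete [1]. In those results the pieces, and the map on each piece, are chosen freely. Here both are dictated by the algorithm.

We first observe that $\theta_n<(1-\varrho)/2$ rules out stopping on a consistent problem, unless the starting point is a solution. For a constant $\theta\in[(1-\varrho)/2,1-\varrho)$, we consider instances of (1) that encode rational linear systems $A_ku=0$, and we prove the following.

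- For four equations in a suitable fixed dimension, finite convergence from every starting point is $\Pi^1_1$-complete. Thus no arithmetical condition on the coefficients characterizes it. The lower bound holds however ties are broken (Theorem 3.2).
- If the $A_k$ are orthogonal projections, then all runs stop if and only if their lengths are uniformly bounded. This property is semidecidable. It is decidable for two equations, and undecidable for three when the dimension is part of the input (Theorem 3.3).

The gap between the two results comes from the self-adaptive step size, which can multiply the data carried by an iterate by a scalar depending on those data.

We borrow the encoding of stacks by real numbers from [8, 9] and the use of Hooper's theorem from [2]. Reading a real number as an oracle and restarting a computation with a growing clock are also standard devices. The main work is in Lemmas 3.1 and 3.2, which make the algorithms execute such programs while controlling the runs from all starting points.

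## 2. Preliminaries

**Definition 2.1.** *An operator $T$ is ϱ-demicontractive, where $\varrho\in[0,1)$, if*
$$\langle u-Tu,u-z\rangle\ge\frac{1-\varrho}{2}\|u-Tu\|^2\quad\text{for all } u \text{ and all } z\in\operatorname{Fix}(T). \tag{2}$$

We use the terminology of [12]. A set of integers is $\Pi^0_2$ if it is defined by a formula $\forall m\,\exists n\,R$ with $R$ decidable. It is *arithmetical* if any finite number of integer quantifiers is allowed, and $\Pi^1_1$ if universal quantifiers over real numbers may precede these. Completeness refers to computable many-one reductions. A $\Pi^1_1$-complete set is not arithmetical.

Let $\mathcal M_0,\mathcal M_1,\dots$ be a standard list of the Turing machines that can read successive bits of an infinite input stream. A stream is *admissible* if it has infinitely many zeros and infinitely many ones.

**Lemma 2.1** ([12, Chapters 14 and 16]). *The set of $j$ such that $\mathcal M_j$ halts on every admissible stream is $\Pi^1_1$-complete. The set of programs that halt on every natural number is $\Pi^0_2$-complete.*

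The first statement is Kleene's normal form theorem, with a sequence of natural numbers coded by the lengths of the constant blocks of a stream.

**Definition 2.2.** *A stack machine has finitely many states and two stacks, each holding an infinite binary sequence. Each state carries one of the following instructions: halt; push a given bit on a given stack and go to a given state; pop a given stack and branch on the bit; read a bit of the stream and branch on it.*

A Turing machine becomes a stack machine if the two halves of its tape are kept on the stacks in a binary block code. Each move is replaced by a loop-free group of instructions, which halts on an invalid block. This translation preserves, in both directions, the existence of an infinite computation from some configuration. Hooper's theorem therefore takes the following form.

**Lemma 2.2** ([7]). *It is undecidable whether a stack machine without read instructions has an infinite computation from some state and some stack contents.*

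**Lemma 2.3** ([14]). *The first-order theory of the ordered field $\mathbb R$ is decidable and has effective quantifier elimination.*

**Lemma 2.4.** *If $\mathbb R^m$ carries an inner product with rational Gram matrix, one can compute a rational linear isometry from it into the standard space $\mathbb R^{4m}$.*

*Proof.* Diagonalize the form over $\mathbb Q$ and write each diagonal entry as a sum of four rational squares. □

## 3. Main results

Let all $T_i$ and $S^k_j$ be ϱ-demicontractive, and let $\Omega\ne\emptyset$. At the iterate $u_n$, write $p_i=u_n-T_iu_n$ and $r_{kj}=(I-S_j^k)A_ku_n$. Both algorithms have the form
$$u_{n+1}=u_n-\theta_n\frac{\sigma}{\|g\|^2}\,g. \tag{3}$$

**Algorithm 3.1** ([13]). *Stop if all $p_i$ and $r_{kj}$ vanish. Otherwise choose one of largest norm, preferring a $p_i$ to an $r_{kj}$. Apply (3) with $(g,\sigma)=(p_i,\|p_i\|^2)$ or $(g,\sigma)=(A_k^*r_{kj},\|r_{kj}\|^2)$, respectively.*

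**Algorithm 3.2** ([13]). *Choose $(i,k,j)$ maximizing the norm of $g=p_i+A_k^*r_{kj}$. Stop if $g=0$. Otherwise apply (3) with $\sigma=\|p_i\|^2+\|r_{kj}\|^2$.*

**Theorem 3.1.** *If $u_1\notin\Omega$ and $0<\theta_n<(1-\varrho)/2$ for all $n$, then neither algorithm stops.*

*Proof.* By (2), every candidate pair satisfies $\langle g,u_n-z\rangle\ge\frac{1-\varrho}2\sigma$ for $z\in\Omega$. Hence $g=0$ forces $\sigma=0$, and each algorithm stops exactly when $u_n\in\Omega$. If $u_n\notin\Omega$ and $u_{n+1}\in\Omega$, the choice $z=u_{n+1}$ gives $\theta_n\sigma\ge\frac{1-\varrho}2\sigma$ with $\sigma>0$, a contradiction. □

From now on, fix $\theta_n=\theta\in[(1-\varrho)/2,1-\varrho)$ and take
$$H=H_k=\mathbb R^d,\qquad N=L_k=1,\qquad T_1=I,\qquad S_1^k=(1-\theta^{-1})I.$$
These operators satisfy (2), and the demiclosedness hypotheses of [13] hold. Problem (1) becomes the *system* $A_ku=0$, $k=1,\dots,M$. Both algorithms read
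$$u_{n+1}=u_n-\frac{\|A_ku_n\|^2}{\|A_k^*A_ku_n\|^2}A_k^*A_ku_n, \tag{4}$$
where $k$ has the largest *score*. The score is $\|A_ku_n\|$ for Algorithm 3.1 and $\|A_k^*A_ku_n\|$ for Algorithm 3.2. Everything below holds for both.

If $A_k=I-P_k$, where $P_k$ is the orthogonal projection onto a subspace $V_k$, then both scores equal $\operatorname{dist}(u_n,V_k)$ and (4) is $u_{n+1}=P_ku_n$. Among such indices, the one with the shortest projection has the largest score.

**Definition 3.1.** *A run is a sequence generated by (4), ending if it reaches $\Omega$. A tie occurs if several indices have the largest score at a point outside $\Omega$; any of them may then be chosen. A point is terminal if every run from it stops. The system is finitely convergent if every point is terminal.*

A nonzero multiple of a run is again a run. Our first lemma makes the algorithms switch between two prescribed matrices.

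**Lemma 3.1.** *Let $Z=\mathbb R^\mu$. Let $D$ be a symmetric positive definite matrix, $E$ a matrix, $q$ a quadratic form and $\ell$ a linear form on $Z$, all rational. One can compute rational subspaces $V_1,V_2,V_3\subset\mathbb R^{24\mu+8}$ with $V_1\cap V_2=\{0\}$, a rational matrix $A_4$ and an isomorphism $J:Z\to V_1$ such that both systems*
$$\mathcal A_3=(I-P_1,I-P_2,I-P_3),\qquad \mathcal A_4=(I-P_1,I-P_2,I-P_3,A_4)$$
*have the following properties.*

(i) *Every infinite run enters $V_1$.*

(ii) *A run from $Jz\neq0$ first takes index 2. It then takes index 1 if $q(z)<0$, index 3 if $q(z)>0$, and either of them if $q(z)=0$. No other tie occurs before it returns to $V_1$.*

(iii) *After index 1 (a $D$-step), it returns at $\gamma JDz$ with $\gamma\ne0$. After index 3 (an $E$-step), it returns at $\gamma JEz$ with $\gamma\neq0$, except that for $\mathcal A_4$ it stops at $0$ when $\ell(z)=0$.*

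*Proof.* **Step 1: the subspaces.** Choose a rational $\varepsilon>0$ so small that
$$Q(z)=|Dz|^2-\varepsilon q(z)-\varepsilon^2\ell(z)^2$$
satisfies $Q(z)>\varepsilon^2\ell(z)^2$ for $z\ne0$. Define three Euclidean spaces:
$$\begin{aligned}
V_1&=Z, &\|z\|^2&=|z|^2,\\
V_3&=Z\times Z\times\mathbb R, &\|(z,z',t)\|^2&=Q(z)+|z'|^2+t^2,\\
V_2&=Z\times V_3, &\|(z,y)\|^2&=Dz\cdot z+\|y\|^2.
\end{aligned}$$
For rational $\delta\in(0,1)$, define $F_k:V_k\to V_{k+1}$, with indices modulo 3, by
$$F_1z=\delta^3(z,0),\qquad F_2(z,y)=\delta^3(z,0,\varepsilon\ell(z))+\delta y,\qquad F_3(z,z',t)=\delta^2(Ez+z').$$
With a constant $C$ independent of $\delta$, we have $\|F_1\|\le C\delta^3$, $\|F_2\|\le C\delta$ and $\|F_3\|\le C\delta^2$. Fix $\delta$ with $C\delta\le1/10$. Suitable $\varepsilon$, $C$ and $\delta$ can be found by Lemma 2.3.

Extend the three inner products to $V_1\oplus V_2\oplus V_3$ by
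$$\langle x,y\rangle=\langle F_kx,y\rangle_{V_{k+1}}\qquad(x\in V_k,\ y\in V_{k+1}).$$
The resulting symmetric form is rational. It is positive definite because every $\|F_k\|\le1/10$. By Lemma 2.4, we may regard this space of dimension $6\mu+2$ as a subspace of $\mathbb R^{24\mu+8}$. Let $J$ be the inclusion of $V_1$. By construction,
$$P_{k+1}=F_k\ \text{ on }V_k,\qquad P_k=F_k^*\ \text{ on }V_{k+1}.$$

**Step 2: the system $\mathcal A_3$.** Pairing $F_3^*z$ with $(0,z,0)$ gives $\|F_3^*z\|\ge\delta^2\|z\|$. Pairing $F_2^*y$ with $(0,y)$ gives $\|F_2^*y\|\ge\delta\|y\|$. Therefore
$$\|P_2z\|<\|P_3z\|\quad(0\ne z\in V_1),\qquad \|P_1y\|<\|P_2y\|\quad(0\ne y\in V_3).$$
So index 2 is forced on $V_1$, and index 1 is forced on $V_3$. From $V_2$ a run goes to $V_1$ or $V_3$. This proves (i).

Since $F_1^*(z,y)=\delta^3Dz$, we have
$$P_1P_2Jz=\delta^6JDz,\qquad P_3P_2Jz=\delta^6(z,0,\varepsilon\ell(z)),\qquad P_1P_3P_2Jz=\delta^8JEz. \tag{5}$$
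The squared norms of the first two vectors are $\delta^{12}|Dz|^2$ and $\delta^{12}(|Dz|^2-\varepsilon q(z))$. This proves (ii) and (iii) for $\mathcal A_3$.

**Step 3: the fourth equation.** Split $V_3$ orthogonally into $G=Z\times Z\times\{0\}$ and $W=\{0\}\times\{0\}\times\mathbb R$, and put
$$A_4=2P_G+\tfrac14P_W.$$
Write $u=v+w+u'$ with $v\in G$, $w\in W$ and $u'\perp V_3$. Let $a=\|v\|^2$ and $b=\|w\|^2$. The squared score of index 4 is $4a+b/16$ or $16a+b/256$, according to the algorithm. When $a+b>0$, its step (4) is
$$u\longmapsto u'+\frac{63}{4096a+b}\,(-b\,v+64a\,w). \tag{6}$$

Since $\|F_1\|\le1/10$, we have $\|P_1+P_2\|\le1.1$. Hence index 1 or index 2 always has squared score at least $0.45\|u\|^2$. It follows that index 4 is not among the maximizers at $u\ne0$ in either of the following cases.

- If $u\in V_1\cup V_2$, then $a+b\le\|u\|^2/100$, so its squared score is at most $0.16\|u\|^2$.
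- If $b\ge64a$, its squared score is at most $0.26\|u\|^2$.

If $b<64a$, then (6) shows that the new values of $a$ and $b$ satisfy $b\ge64a$. Thus index 4 is never used twice in succession. Its step also preserves $V_3$. Together with Step 2, this proves (i) for $\mathcal A_4$.

At the point $u=P_3P_2Jz$ of (5), we have $u'=0$ and $b<a$, by the choice of $\varepsilon$. The squared score of index 4 is at least $4a>\|u\|^2$, so this index is forced. If $\ell(z)=0$, then $b=0$ and (6) gives $0$. Otherwise (6) gives a point of $V_3$ whose $G$-component is a nonzero multiple of $(z,0,0)$. Index 1 is forced next. As $F_3$ annihilates $W$, the run returns at $\gamma JEz$ with $\gamma\ne0$. □

Next we pass from two matrices to programs.

**Definition 3.2.** *A flowchart is a finite directed multigraph in which each edge $e$ carries a rational quadratic form $q_e$ on $\mathbb R^\nu$, its guard, and a rational $\nu\times\nu$ matrix $U_e$, its update.*

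*A path is an infinite sequence $(s_n,x_n)_{n\ge1}$ of vertices and nonzero vectors, with edges $e_n$ from $s_n$ to $s_{n+1}$, such that*
$$q_{e_n}(x_n)\ge0,\qquad x_{n+1}=U_{e_n}x_n.$$
*It is strict if all these inequalities are strict. It is forced if, in addition, $q_e(x_n)<0$ for every other edge $e$ leaving $s_n$.*

*Let $h$ denote the first coordinate on $\mathbb R^\nu$. A flowchart is linear if all updates preserve $h$, every guard has the form $q_e=h\,\ell_e$ with $\ell_e$ linear, and every directed cycle contains an edge with $\ell_e=h$.*

In a linear flowchart, a path is strict if and only if $\ell_{e_n}(x_n)\ne0$ for all $n$. Indeed, every path traverses a cycle, so this condition forces $h\neq0$.

**Lemma 3.2.** *From a flowchart one can compute a system $\mathcal A_3$ of three rational orthogonal projections and, if the flowchart is linear, a system $\mathcal A_4$ with one further rational matrix. Both have $\Omega=\{0\}$, and their dimension depends only on $\nu$ and the numbers of vertices and edges. There are injective linear maps $J_s$ on $\mathbb R^\nu$, one for each vertex, such that the following hold.*

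(i) *If $\mathcal A_3$ has an infinite run, there is a path. There is a strict path if $\mathcal A_4$ has an infinite run, or if $\mathcal A_3$ has an infinite run that breaks all ties by the least index.*

(ii) *For a forced path, the run of either system from $J_{s_1}x_1$ is infinite and has no ties. It passes through points $J_{s_n}(\gamma_nx_n)$ with $\gamma_n\ne0$.*

(iii) *In (ii), fix $n\ge4$ and a neighbourhood $O$ of $\gamma_nx_n$. The run from any point sufficiently near $J_{s_1}x_1$ reaches, without ties, a point $J_{s_n}\xi$ with $\xi\in O\cap\operatorname{ran}U_{e_{n-1}}$.*

*Proof.* We may assume that there is at least one edge. List the edges as $f_0,\dots,f_{m-2}$. Let $X$ be the space of functions from the vertex set to $\mathbb R^\nu$, and let $[\xi]_s\in X$ have value $\xi$ at $s$ and zero elsewhere. If $f_j$ goes from $s$ to $t$, put
$$E_jx=[U_{f_j}x(s)]_t,\qquad q_j(x)=q_{f_j}(x(s))-\sum_{s'\ne s}|x(s')|^2,\qquad \ell_j(x)=\ell_{f_j}(x(s)).$$
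For a flowchart that is not linear, take $\ell_j=0$. Put also $E_{m-1}=0$, $\ell_{m-1}=0$ and $q_{m-1}(x)=|x|^2$.

Let $Z=X^m$, let $D$ multiply the $i$th component by $i$, and let $\Delta x=(x,\dots,x)$. Since the Vandermonde matrix is invertible, each $z\in Z$ has a unique expansion
$$z=\sum_{j=0}^{m-1}D^j\Delta z_j,\qquad z_j\in X.$$
Define
$$Ez=\Delta\sum_jE_jz_j,\qquad \ell(z)=\sum_j\ell_j(z_j),\qquad q(z)=\sum_jq_j(z_j)-K\,z_0\cdot z_1.$$

On the $i$th eigenspace of $D$ we have $z_j=c_{ij}x$ for some $x\in X$, where $\sum_jc_{ij}t^j$ is the $i$th Lagrange polynomial for the nodes $1,\dots,m$. Its roots are positive, so $c_{i0}c_{i1}<0$. We can therefore compute a rational $K$ that makes $q$ positive definite on every eigenspace of $D$. Apply Lemma 3.1 to these data and put $J_s\xi=J\Delta[\xi]_s$.

(i) An infinite run enters $V_1$ at some $Jz\ne0$. The vectors $D^nz/|D^nz|$ converge to an eigenvector, so $q(D^nz)>0$ for large $n$. Hence the run eventually makes an $E$-step and arrives at a point $J\Delta x\ne0$.

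After $j\le m-1$ further $D$-steps, it is at a multiple of $JD^j\Delta x$. Here
$$q(D^j\Delta x)=q_j(x),\qquad \ell(D^j\Delta x)=\ell_j(x),\qquad ED^j\Delta x=\Delta E_jx. \tag{7}$$
Since $q_{m-1}(x)>0$, the next $E$-step occurs for some $j\le m-1$. Its result is nonzero, so it has the form $J_s\xi$ with $\xi\ne0$.

For $x=[\xi]_s$ and $j\le m-2$, we have $q_j(x)=q_{f_j}(\xi)$ if $f_j$ leaves $s$, and $q_j(x)<0$ otherwise. An $E$-step with $j=m-1$ would end the run. By (7), every later $E$-step therefore follows an edge whose guard is nonnegative and applies its update, up to a nonzero factor. This gives a path.

Under the least-index rule, an $E$-step requires $q>0$. In an infinite run of $\mathcal A_4$, it requires $\ell\ne0$. In both cases the path is strict.

(ii) Along a forced path, (7) shows that $q<0$ until the index $j$ of the required edge is reached. At that index $q>0$, and $\ell\ne0$ if the flowchart is linear. The claim follows from Lemma 3.1.

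(iii) Scores are continuous, and so is the step (4) wherever its score is positive. A nearby run thus takes the same indices, and stays close, for any prescribed finite time. After the indices of the first $E$-step it lies in $V_1$, and after those of the second it lies in $J\Delta X$. By (7), each later $E$-step ends in $J\Delta(\operatorname{ran}E_j)$, where $f_j$ is the edge used by the given path. □

We describe flowcharts by real registers $\rho\in\mathbb R^{\nu-1}$, guard polynomials $p_e$ of degree at most two, and affine updates. They are homogenized by $x=(h,h\rho)$ and $q_e(x)=h^2p_e(\rho)$, with $h$ left unchanged by all updates.

A stack $b_1b_2\dots$ is stored as $\rho=9\sum_ib_i10^{-i}\in[0,1]$, so that $|\rho-b_1|\le1/10$. Pushing and popping a bit $b$ are the mutually inverse updates
$$\rho\mapsto b+(\rho-b)/10,\qquad \rho\mapsto b+10(\rho-b). \tag{8}$$

**Theorem 3.2.** *There is an integer $d$ such that the following hold for systems of four rational $d\times d$ matrices.*

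(i) *Finite convergence is $\Pi^1_1$-complete.*

(ii) *Each of the properties "every rational point is terminal" and "Lebesgue almost every point is terminal" is $\Pi^0_2$-complete.*

*The hardness statements remain true under any rule for breaking ties.*

*Proof.* **Step 1: upper bounds.** Let $X_n$ be the set of points from which every run stops within $n$ steps. By Lemma 2.3, it is a semialgebraic set whose description is computable from the system and $n$. By König's lemma, the terminal points form the cone $\bigcup_nX_n$.

Finite convergence therefore has the form $\forall u\,\exists n\ (u\in X_n)$, which is $\Pi^1_1$. Restricted to rational $u$, this formula is $\Pi^0_2$.

Semialgebraic sets have null boundaries. So almost every point is terminal if and only if, for each rational $\eta>0$, some $X_n\cap[-1,1]^d$ contains finitely many nonoverlapping dyadic cubes of total volume greater than $2^d-\eta$. This condition is also $\Pi^0_2$.

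**Step 2: a flowchart $\mathcal F_j$.** Fix a universal stack machine $\mathcal M_*$. Started in a state $s_*$ with stacks $1^j00\dots$ and $00\dots$, it simulates $\mathcal M_j$ and reads the stream only when $\mathcal M_j$ does.

The registers are the two stacks $\rho_1,\rho_2$, a number $\alpha$, its working copy $y$, a clock $c$ and a budget $\beta$. Each state of $\mathcal M_*$ is a vertex, with the following outgoing edges.

- A halt instruction has none.
- A push has one edge, with guard $1$ and the update in (8).
- A pop of stack $i$ has an edge for each bit $b$, with guard $(2b-1)(2\rho_i-1)$ and the update in (8).
- A read has an edge for each bit $b$, with guard $(2b-1)(2y-1)$ and update $y\mapsto2y-b$.

If such an edge should lead to the state $s$, it is directed to a new vertex $s'$ instead. An edge with guard $1$ leads from $s'$ to a new vertex $s''$. From $s''$, an edge with guard $c$ and update $c\mapsto c-1$ leads to $s$.

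From $s''$ there is also a *restart*: three consecutive edges with guards $-c$, $\alpha$ and $1-\alpha$, ending at $s_*$. The last of them increases $\beta$ by one and then sets
$$\rho_1=1-10^{-j},\qquad\rho_2=0,\qquad y=\alpha,\qquad c=\beta. \tag{9}$$
All unspecified updates are the identity.

The flowchart $\mathcal F_j$ is linear, and its size does not depend on $j$. Lemma 3.2 gives a system $\mathcal A_4^{(j)}$ in a fixed dimension $d$.

**Step 3: a strict path yields an admissible stream on which $\mathcal M_j$ does not halt.** The clock decreases between restarts, so a strict path restarts infinitely often. Hence $\beta\to\infty$ and $0<\alpha<1$. The register $\alpha$ never changes.

If $\alpha$ is not a dyadic rational, let $\omega$ be its binary expansion. If $\alpha$ is dyadic, successive reads bring $y$ to $1/2$, and a strict path can then make no further read before restarting. In this case let $\omega$ consist of the bits obtained up to that point, followed by $0101\dots$. In both cases $\omega$ is admissible.

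After each restart, the path follows the computation of $\mathcal M_*$ on $j$ and $\omega$ for at least $\beta$ instructions. Since $\beta\to\infty$, this computation is infinite.

**Step 4: the converse.** Suppose that $\mathcal M_j$ does not halt on an admissible stream $\omega$. Let $\alpha$ have binary expansion $\omega$, and let $\beta$ be any noninteger. Start at $s_*$ with the data (9). The clock is never zero, and $y$, $\rho_1$, $\rho_2$ never equal $1/2$. We thus obtain a forced path.

By Lemma 3.2(i) and (ii), we have the following alternative. If $\mathcal M_j$ halts on every admissible stream, then $\mathcal A_4^{(j)}$ is finitely convergent. Otherwise it has an infinite run without ties. Lemma 2.1 now gives (i).

**Step 5: proof of (ii).** Given a program, let $\mathcal M_j$ read the initial segment $0^n1$ of its stream and then run the program on $n$. If the program is total, $\mathcal A_4^{(j)}$ is finitely convergent.

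Suppose instead that the program diverges on some $n$. Then the data (9) start a forced path for every noninteger $\beta$ and every $\alpha\in(2^{-n-1},2^{-n})$. These are open conditions on $(\alpha,\beta)$.

Take one such path, and apply Lemma 3.2(iii) at the end of a sufficiently late restart. Every vector with $h\ne0$ in the range of the restart update represents data of the form (9). So all runs from nearby points also reach the beginning of a forced path. Hence a nonempty open set of starting points gives infinite runs without ties, and both properties in (ii) fail. Lemma 2.1 gives (ii).

In both reductions, every run stops in the positive case, while the infinite runs in the negative case have no ties. So the tie-breaking rule is irrelevant. □

**Corollary 3.1.** *Among the rational systems of four equations there are*

(i) *a finitely convergent system whose runs have unbounded lengths;*

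(ii) *a system that is not finitely convergent, although every point with computable coordinates is terminal.*

*Proof.* The property "$X_n=\mathbb R^d$ for some $n$" is semidecidable. The property "every computable point lies in some $X_n$" is arithmetical. The first implies finite convergence, and the second follows from it. By Theorem 3.2(i), neither is equivalent to it. □

We now show that Corollary 3.1(i) is impossible when the transfer operators are orthogonal projections.

**Theorem 3.3.** *Let $A_k=I-P_k$, $k=1,\dots,M$, be orthogonal projections of $\mathbb R^d$.*

(i) *The system is finitely convergent if and only if the lengths of its runs are uniformly bounded. For rational data, finite convergence is therefore semidecidable.*

(ii) *For $M=2$, it is finitely convergent if and only if $P_1P_2=P_2P_1$.*

(iii) *For $M=3$ and rational data, with $d$ part of the input, finite convergence is undecidable. No computable function of the data bounds the run lengths of all finitely convergent systems.*

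(iv) *For $M=3$, rational data and a suitable fixed $d$, the property "the run that breaks ties by the least index stops from every point" is $\Pi^1_1$-complete.*

*Proof.* The component of an iterate in $\Omega$ is constant and does not affect the scores. In (i) and (ii) we may therefore assume that $\Omega=\{0\}$.

(i) For a word $w=k_1\dots k_n$, put $P_w=P_{k_n}\cdots P_{k_1}$. Let $K_w$ be the closed cone of all $u$ such that, for each $t\le n$, the index $k_t$ has the largest score at $P_{k_{t-1}}\cdots P_{k_1}u$. Call $w$ *live* if $P_wu\ne0$ for some $u\in K_w$. Call $w$ *persistent* if $wv$ is live for arbitrarily long words $v$.

Suppose that the run lengths are unbounded. Then the empty word is persistent. Choose a persistent word $w$ for which $P_w$ has the least rank. Choose words $v_n$ of length at least $n$ and points $z_n\in K_{wv_n}$ with $P_{wv_n}z_n\ne0$. Then
$$y_n=P_wz_n/\|P_wz_n\|\in K_{v_n}\cap\operatorname{ran}P_w.$$
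Passing to a subsequence, we may assume that $y_n$ tends to a unit vector $y\in\operatorname{ran}P_w$, and that $v_n$ converges letter by letter to an infinite word.

Let $v$ be a finite prefix of this word. It is a prefix of $v_n$ for all large $n$, so $y\in K_v$ and $wv$ is persistent. By minimality, $\operatorname{rank}P_vP_w=\operatorname{rank}P_w$. Thus $P_v$ is injective on $\operatorname{ran}P_w$, and $P_vy\ne0$. Hence $y$ starts an infinite run.

The converse is immediate, and semidecidability follows from Lemma 2.3.

(ii) If the projections commute, their product is zero, and every run stops within two steps. Otherwise there is $u_1\in V_1$ with $u_2=P_2u_1\ne0$. The run from $u_1$ alternates between the two subspaces, and $\langle u_{n+2},u_n\rangle=\|u_{n+1}\|^2$. By induction it never reaches zero.

(iii) Take a stack machine without read instructions. Form a flowchart on its states, with registers $\rho_1,\rho_2$ and the updates (8). Give a push the guard $3-\rho_1^2-\rho_2^2$, and give the edge that pops $b$ from stack $i$ the guard
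$$\tfrac19-(\rho_i-b)^2-\tfrac1{100}\rho_{3-i}^2.$$
At encoded stacks, the correct edge has a positive guard and any competing edge has a negative one. So an infinite computation gives a forced path.

Conversely, consider any path. The homogenized guards are negative at nonzero vectors with $h=0$, so $h\neq0$ along it. On each stack, match pushes and pops as parentheses.

We claim that a matched pop returns the bit that was pushed and restores the register. By induction on the nesting, just before the pop the register equals $b+(\rho-b)/10$, where $b$ is the pushed bit and $\rho$ is the value before the push. The guard of the push gives $|\rho|\le\sqrt3$. The register is therefore within $0.3$ of $b$, and the guard for $1-b$ is negative. This proves the claim.

Take the bits of the unmatched pops, padded with zeros if necessary, as the initial stack contents. The machine then follows the path forever.

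By Lemma 3.2, the system $\mathcal A_3$ is finitely convergent exactly when the machine has no infinite computation. This is undecidable by Lemma 2.2. A computable bound on the run lengths would decide it, by Lemma 2.3.

(iv) The upper bound is proved as in Step 1 of Theorem 3.2. For hardness, use the system $\mathcal A_3$ of the flowchart $\mathcal F_j$, and combine Steps 3 and 4 of that proof with Lemma 3.2(i) and (ii). □

## 4. Conclusion

We have determined how hard it is to recognize finite convergence of Algorithms 3.1 and 3.2, in exact arithmetic, on the rational linear instances of (1) described above. For each constant parameter in $[(1-\varrho)/2,1-\varrho)$, the problem is $\Pi^1_1$-complete with four output sets in a fixed dimension. If the transfer operators are orthogonal projections and all ways of breaking ties are allowed, finite convergence is equivalent to a uniform bound on the run lengths, and it is undecidable with three output sets.

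The dimension in Theorem 3.2 depends on a universal machine, and we have not tried to minimize it. We do not know whether four output sets are needed in that theorem.

## REFERENCES

[1] *A. M. Ben-Amram*, Mortality of iterated piecewise affine functions over the integers: decidability and complexity, Computability, **4**(2015), 19-56.

[2] *V. D. Blondel, O. Bournez, P. Koiran, C. H. Papadimitriou and J. N. Tsitsiklis*, Deciding stability and mortality of piecewise affine dynamical systems, Theoret. Comput. Sci., **255**(2001), 687-696.

[3] *P. A. Borodin and E. Kopecká*, Alternating projections, remotest projections, and greedy approximation, arXiv:1911.06176.

[4] *Y. Censor and T. Elfving*, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor., **8**(1994), 221-239.

[5] *Y. Censor and A. Segal*, The split common fixed point problem for directed operators, J. Convex Anal., **16**(2009), 587-600.

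[6] *J.-L. Goffin*, The relaxation method for solving systems of linear inequalities, Math. Oper. Res., **5**(1980), 388-414.

[7] *P. K. Hooper*, The undecidability of the Turing machine immortality problem, J. Symbolic Logic, **31**(1966), 219-234.

[8] *P. Koiran, M. Cosnard and M. Garzon*, Computability with low-dimensional dynamical systems, Theoret. Comput. Sci., **132**(1994), 113-128.

[9] *C. Moore*, Unpredictability and undecidability in dynamical systems, Phys. Rev. Lett., **64**(1990), 2354-2357.

[10] *T. S. Motzkin and I. J. Schoenberg*, The relaxation method for linear inequalities, Canad. J. Math., **6**(1954), 393-404.

[11] *S. Reich, T. M. Tuyen, N. T. T. Thuy and M. T. N. Ha*, A new self-adaptive algorithm for solving the split common fixed point problem with multiple output sets in Hilbert spaces, Numer. Algor., **89**(2022), 1031-1047.

[12] *H. Rogers, Jr.*, Theory of Recursive Functions and Effective Computability, New York, McGraw-Hill, 1967.

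[13] *W. Sun, Y. Jin and T.-C. Yin*, Several self-adaptive algorithms for solving split common fixed point problems with multiple output sets.

[14] *A. Tarski*, A Decision Method for Elementary Algebra and Geometry, 2nd ed., Berkeley, University of California Press, 1951.
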